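\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}

\newcommand{\U}{\mathscr{U}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pbb}{\mathbb{P}}
\DeclareMathOperator{\image}{Im}

\title{A Short Proof of a Corrected Rate Theorem\\ for Screening of Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
A health inspector must give one questionnaire to all travellers, whose incentives to lie depend on a hidden type. Vora and Kulkarni stated bounds on the growth rate of the number of travel histories that the inspector can recover. Their model has finitely many locations and types, additive utilities, and ties broken against the inspector. In this model we give a short, self-contained proof that the optimal rate converges and equals the largest information extraction capacity of a type with positive probability. Their lower bound follows. Their upper bound is false as printed, because it selects a type by looking only at histories of length one. We give a counterexample with three locations and two types, and our formula proves the bound in every instance in which it is true.

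\section{Introduction}
An inspector screening arrivals during an epidemic depends on travellers to say where they have been. Some of them gain from a false record, and different travellers gain from different lies. The inspector can discourage a lie by removing it from the list of permitted answers, but then loses every traveller for whom that answer is the truth. How many histories can a single list recover?

Vora and Kulkarni \cite{source} pose this question as a game led by the inspector. Each type $\lambda$ of traveller determines a \emph{sender graph} $G_\lambda^n$ on the histories of length $n$, and the growth rate of its independence number is the \emph{capacity} $\Xi(\U,\lambda)$. Their main theorem \cite[Theorem 4.4]{source} asserts that the rates $R(g_n^*)$ of optimal questionnaires satisfy
\begin{equation}\label{eq:printed}
\alpha(\cup_\lambda G_\lambda)\le \limsup_{n\to\infty}R(g_n^*)\le \Xi(\U,\lambda^*),
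\end{equation}
where $G_\lambda=G_\lambda^1$ and $\lambda^*$ maximizes $\alpha(G_\lambda)$.

With that choice of $\lambda^*$ the upper bound is false in general, so the statement needs a correction. We prove the identity
\[
\lim_{n\to\infty}R(g_n^*)=\max_{\lambda:\,\Pbb(\lambda)>0}\Xi(\U,\lambda)
\]
in the same model, with no added hypothesis. It gives \eqref{eq:printed} when $\lambda^*$ maximizes the capacity, and it tells us exactly when any other choice of $\lambda^*$ is valid.

The proof is short because \emph{the inspector can afford to ignore all types but one}. Doing so costs a constant factor, which disappears under the $n$th root. The argument in \cite{source} first expresses the equilibrium value through $\lambda$-partitions of a questionnaire. It then builds questionnaires that work for all types at once, and finally compares the types through a limit of ratios. The last step takes two claims from \cite{cdc}: that the capacity exists, and that $\alpha(G_{\lambda^*})\ge\alpha(G_\lambda)$ implies $\alpha(G_{\lambda^*}^n)\ge\alpha(G_\lambda^n)$ for all $n$. Example~\ref{ex} refutes the second claim. We need neither the exact equilibrium value, nor a questionnaire that works for all types, nor this comparison. One concatenation argument supplies both the existence of the capacity and the lower bound in \eqref{eq:printed}.

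Communication under conflicting interests has been studied as cheap talk \cite{cs} and as persuasion \cite{kg}. Apart from \cite{source}, the closest work is the single-type theory of Vora and Kulkarni \cite{myerson}. They show that the value for a known type is the independence number of its sender graph, that the capacity exists, and that it can exceed $\alpha(G_\lambda)$. We reprove the single-type facts that we use and claim no novelty for them. The concatenation argument is the classical one associated with Fekete \cite{fekete} and Shannon \cite{shannon}, and it is standard that a finite sum grows at the rate of its largest term. Our counterexample fixes the sum of the coordinates, a device familiar from work on Sperner capacity (see \cite[Appendix A]{bls}) and related to the quotas of Jackson and Sonnenschein \cite{js}. Our contribution is the reduction to one type and the resulting correction of \eqref{eq:printed}.

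\section{Problem formulation}
The model and the definitions are those of \cite{source}.

\subsection{Notation}
We write $\alpha(G)$ for the independence number of a graph $G$ and $\image(g)$ for the image of a map $g$. Graphs have no loops. A union of graphs on a common vertex set is formed by taking the union of their edge sets.

\subsection{Model}
Fix nonempty finite sets $\X$ of locations and $\Lambda$ of types, and a probability distribution $\Pbb$ on $\Lambda$. Put
\[
\Lambda_+=\{\lambda\in\Lambda:\Pbb(\lambda)>0\},\qquad p=\min_{\lambda\in\Lambda_+}\Pbb(\lambda)>0.
\]
A history is an element of $\X^n$. If a traveller of type $\lambda$ has history $x$ and the inspector records $y$, the traveller receives
\[
\U_n(y,x,\lambda)=\frac1n\sum_{k=1}^n\U(y_k,x_k,\lambda),
\]
where $\U:\X\times\X\times\Lambda\to\mathbb{R}$ is arbitrary.

\subsection{Game formulation}
The inspector, or \emph{receiver}, announces a map $g_n:\X^n\to\X^n$ from reports to records. Its image is the questionnaire. The traveller, or \emph{sender}, then chooses a map $s:\X^n\to\X^n$ from histories to reports. The history $x$ is \emph{recovered} if $g_n(s(x))=x$, and $\D(g_n,s)$ denotes the set of recovered histories.

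The map $s$ is a \emph{best response} of type $\lambda$ if, for every $x$, the record $g_n(s(x))$ maximizes $\U_n(\cdot,x,\lambda)$ over $\image(g_n)$. Let $\B(g_n,\lambda)$ be the set of these maps. Note that the sender can choose among maximizers separately for each $x$.

\begin{definition}[Stackelberg equilibrium]
An equilibrium strategy $g_n^*$ of the receiver is a maximizer of
\[
\D^*(g_n)=\sum_{\lambda\in\Lambda}\Pbb(\lambda)\min_{s\in\B(g_n,\lambda)}|\D(g_n,s)|.
\]
\end{definition}

\subsection{Some definitions}
\begin{definition}[Sender graph]
The graph $G_\lambda^n$ on $\X^n$ joins distinct $x$ and $y$ when $\U_n(y,x,\lambda)\ge\U_n(x,x,\lambda)$ or $\U_n(x,y,\lambda)\ge\U_n(y,y,\lambda)$. We abbreviate $G_\lambda^1$ to $G_\lambda$.
\end{definition}
Thus a set $I\subseteq\X^n$ is independent in $G_\lambda^n$ exactly when
\begin{equation}\label{eq:ind}
\U_n(x,x,\lambda)>\U_n(y,x,\lambda)\qquad\text{for all distinct }x,y\in I.
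\end{equation}

\begin{definition}[Rate and capacity]
The rate of information extraction of $g_n$ and the capacity of type $\lambda$ are
\[
R(g_n)=\D^*(g_n)^{1/n},\qquad \Xi(\U,\lambda)=\lim_{n\to\infty}\alpha(G_\lambda^n)^{1/n}.
\]
\end{definition}
The existence of this limit is part of Theorem~\ref{thm:main}. The next example shows that $\alpha(G_\lambda)$ and $\Xi(\U,\lambda)$ can rank the types in opposite orders. It is used only to disprove the printed upper bound.

\begin{example}\label{ex}
Let $\X=\{0,1,2\}$, and let $\Lambda=\{d,e\}$ consist of two equally likely types with
\[
\U(i,j,d)=2(j-i)-|j-i|,\qquad \U(i,j,e)=(-1)^{j-i}\,|j-i|.
\]
Both types receive $0$ from a correct record.

Type $d$ gains by understating its location: $\U(i,j,d)>0$ for $i<j$. Hence $G_d$ is complete. However, if distinct $x,y\in\X^n$ have the same coordinate sum, the linear terms cancel and
\[
\U_n(y,x,d)=-\frac1n\sum_{k=1}^n|x_k-y_k|<0.
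\]
So the histories with a given sum form an independent set. There are $2n+1$ possible sums, whence $3^n/(2n+1)\le\alpha(G_d^n)\le3^n$.

For type $e$, distinct histories that agree modulo $2$ in every coordinate are adjacent, so $\alpha(G_e^n)\le2^n$. Equality holds because $\U(0,1,e)=\U(1,0,e)=-1$, which makes $\{0,1\}^n$ independent. In summary,
\[
\alpha(G_d)=1<2=\alpha(G_e),\qquad \Xi(\U,d)=3>2=\Xi(\U,e).
\]
\end{example}

\section{Results}
We first determine the equilibrium value up to a factor that does not depend on $n$.

\begin{theorem}\label{thm:finite}
Let $n\ge1$ and $a_n=\max_{\lambda\in\Lambda_+}\alpha(G_\lambda^n)$. Every equilibrium strategy $g_n^*$ satisfies
\begin{equation}\label{eq:sandwich}
p\,a_n\le\D^*(g_n^*)\le a_n.
\end{equation}
\end{theorem}
\begin{proof}
Choose $\lambda\in\Lambda_+$ and an independent set $I$ of $G_\lambda^n$ with $|I|=a_n$, and let $g_n$ be any map with image $I$. By \eqref{eq:ind}, all of $I$ is recovered under every best response of type $\lambda$. Hence $\D^*(g_n^*)\ge\D^*(g_n)\ge p\,a_n$.

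For the upper bound, let each type $\lambda$ play a best response to $g_n^*$ that produces a false record whenever some false record is optimal. A recovered history $x$ then lies in $\image(g_n^*)$ and is the unique maximizer of $\U_n(\cdot,x,\lambda)$ on that set. So the recovered histories satisfy \eqref{eq:ind}, and there are at most $\alpha(G_\lambda^n)$ of them. Averaging over $\lambda$ gives $\D^*(g_n^*)\le a_n$.
\end{proof}

The main theorem follows by letting $n$ grow.

\begin{theorem}\label{thm:main}
The capacity $\Xi(\U,\lambda)$ exists for every $\lambda\in\Lambda$. For every sequence of equilibrium strategies $\{g_n^*\}_{n\ge1}$, the rates converge and
\begin{equation}\label{eq:main}
\alpha(\cup_{\lambda\in\Lambda}G_\lambda)\le\lim_{n\to\infty}R(g_n^*)=\max_{\lambda\in\Lambda_+}\Xi(\U,\lambda).
\end{equation}
\end{theorem}
\begin{proof}
Fix $\lambda$, an integer $m\ge1$, and a largest independent set $I$ of $G_\lambda^m$. For $n\ge m$, form all concatenations of $\lfloor n/m\rfloor$ blocks from $I$, padded to length $n$ with a fixed symbol. These histories satisfy \eqref{eq:ind}: a block in which $x$ and $y$ differ contributes a positive amount to $\U_n(x,x,\lambda)-\U_n(y,x,\lambda)$, while the other blocks and the padding contribute zero. Therefore $\alpha(G_\lambda^n)\ge|I|^{\lfloor n/m\rfloor}$, and
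\[
\liminf_{n\to\infty}\alpha(G_\lambda^n)^{1/n}\ge\alpha(G_\lambda^m)^{1/m}\qquad\text{for every }m.
\]
So the sequence $\alpha(G_\lambda^n)^{1/n}$, which is bounded by $|\X|$, converges to its supremum. In particular, $\Xi(\U,\lambda)\ge\alpha(G_\lambda)\ge\alpha(\cup_{\mu\in\Lambda}G_\mu)$.

Now take $n$th roots in \eqref{eq:sandwich}. We have $p^{1/n}\to1$, and $a_n^{1/n}\to\max_{\lambda\in\Lambda_+}\Xi(\U,\lambda)$ because $\Lambda_+$ is finite. This proves \eqref{eq:main}.
\end{proof}

Thus the limiting rate depends on the receiver's belief only through its support. We can now say exactly how much of the statement in \cite{source} holds.

\begin{corollary}\label{cor}
The lower bound in \eqref{eq:printed} always holds. For any $\lambda^*\in\Lambda$, the upper bound in \eqref{eq:printed} holds if and only if
\begin{equation}\label{eq:criterion}
\Xi(\U,\lambda^*)\ge\Xi(\U,\lambda)\qquad\text{for all }\lambda\in\Lambda_+.
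\end{equation}
In particular, it holds when $\lambda^*$ maximizes $\Xi(\U,\lambda)$. It can fail when $\lambda^*$ is the unique maximizer of $\alpha(G_\lambda)$, even if all types have positive probability.
\end{corollary}
\begin{proof}
All but the last assertion are read off from \eqref{eq:main}. In Example~\ref{ex}, the unique maximizer of $\alpha(G_\lambda)$ is $e$, whereas \eqref{eq:main} gives $\lim_n R(g_n^*)=3>2=\Xi(\U,e)$.
\end{proof}

\begin{remark}
The proof in \cite{source} uses the inequalities $\alpha(G_{\lambda^*}^n)\ge\alpha(G_\lambda^n)$ for all $n$ and $\lambda$. Whenever they hold, so does \eqref{eq:criterion}. If also $\Pbb(\lambda^*)>0$, then Theorem~\ref{thm:main} shows that the upper bound in \eqref{eq:printed} is an equality.
\end{remark}

\end{document}
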